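# ON THE BALL OF CONVERGENCE OF NONLINEAR SUCCESSIVE OVERRELAXATION UNDER THE BEST PRESCRIBED ORDERINGS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Brown and Dennis [2] showed that nonlinear successive overrelaxation with $0<\omega<2$ converges near any zero of a $C^1$ system at which the Jacobian is symmetric and positive definite. The neighborhood given by their proof shrinks exponentially with the number $N$ of equations. We determine how far it can be enlarged when the ordering of every sweep may be chosen to suit the system, though not the starting point. Suppose that the Jacobian at the zero also has unit diagonal and bounded condition number, and that the Jacobian at distance $t$ in the energy norm differs from it by at most $\gamma t$. We prove that, for fixed $\omega$, the worst-case radius of convergence is

$$(1+o(1))\,\frac{\pi(2-\omega)}{2\omega\,\gamma\ln N}.$$

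The main result is the example which shows that this radius cannot be exceeded. It is a single smooth system on which every prescribed sequence of orderings, periodic or not, fails from some starting point at this distance. For linear systems, by contrast, a suitable ordering is known to remove the logarithm. A second example has a Lipschitz continuous Jacobian and gives the same order of magnitude for every fixed ordering. We close with some related methods.

## 2. Description of the Method and Earlier Results.

Let $F=(f_1,\dots,f_N)^T$ be a $C^1$ map in Euclidean space $E^N$, $N\ge2$, with Jacobian $J=(f_{ij})$ and with $F(0)=0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_A=(x^TAx)^{1/2}$, and $e_i$ for the coordinate vectors. Throughout,

$$0<\omega<2,\qquad c=\frac1\omega-\frac12>0 .$$

A *schedule* is a sequence $\Sigma=(\sigma_1,\sigma_2,\dots)$ of orderings of $\{1,\dots,N\}$. Sweep $n$ of *nonlinear successive overrelaxation* (NLSOR) starts from $z=x^{n-1}$, visits the indices in the order $\sigma_n$, and at index $i$ makes the replacement

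$$z_i\ \leftarrow\ z_i-\omega\,\frac{f_i(z)}{f_{ii}(z)} .\tag{2.1}$$

The vector left at the end of the sweep is $x^n$. A *fixed ordering* is a constant schedule.

Local convergence of (2.1) is treated in [2], [9] and [10]. For gradient maps, descent arguments are also available [15]. Here, as in the corollary of [2], symmetry of $J$ is assumed only at the zero. The corresponding sharp radius for Newton's method with a Lipschitz Jacobian does not depend on $N$ [13], [16].

The closest quantitative results concern linear systems. Taking the triangular part of a matrix can multiply its norm by $(\pi^{-1}+o(1))\ln N$, and by no more [1], [6]. Oswald [11] showed that a logarithm of this kind affects the rate of SOR. Oswald and Zhou, following a suggestion of Kashin, deduced the following from the paving theorem of Marcus, Spielman and Srivastava.

**Reordering theorem** [12, Theorem 3]. *There is an absolute constant $C_*$ such that, for every Hermitian matrix $B$, some ordering of the indices makes the strictly lower triangular part of $B$ have norm at most $C_*\|B\|$.*

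We shall also use two classical facts. The first is Kirszbraun's theorem [5]: a Lipschitz map from a subset of $E^N$ into $E^N$ extends to $E^N$ with the same constant. The second is Gilbert's bound [4].

**LEMMA 1.** *Let $0<\theta<1$. There are at least $(q^\theta/2)^k$ words of length $k$ in $q$ letters, any two of which agree in fewer than $\theta k$ places.*

*Proof.* At most $2^kq^{(1-\theta)k}$ words agree with a given word in $\theta k$ or more places. Choose the words greedily. ∎

## 3. A Ball of Convergence.

**THEOREM 1.** (Convergence). *There is an absolute constant $C_0$ such that the following holds with $\tau=\pi^{-1}\ln N+C_0$. Let $A=J(0)$ be symmetric and positive definite, with unit diagonal and least eigenvalue $\lambda$. Let $\|J(x)-A\|\le\varepsilon$ on $\Omega=\{x:\|x\|_A\le r\}$. Suppose that in each ordering of the schedule the strictly lower triangular part of $A$ has norm at most $\nu$, and put $M=(4c+2\nu)/\lambda$. If*

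$$\varepsilon\,(\tau+c+1+M)<c,\tag{3.1}$$

*then NLSOR is defined and converges to $0$ whenever $\|x^0\|_A\le(1-\varepsilon/\lambda)r$.*

*Proof.* We first carry the truncation bound of [1], [6] over to nonlinear maps. The use of a weighted sum of squared increments is in the spirit of [3].

**Claim.** *Let $R:E^N\to E^N$ have Lipschitz constant $\varepsilon$. Given $x$ and $d$, put $z^j=x+\sum_{i\le j}d_ie_i$ and*

$$T_i=R_i(z^{i-1})-\tfrac12\big(R_i(x)+R_i(x+d)\big).$$

*Then $\|T\|\le\varepsilon\tau\|d\|$.*

*Proof of Claim.* Put $z^j=x$ for $j\le0$ and $z^j=x+d$ for $j\ge N$. Let $a^j=R(z^j)-R(z^{j-1})$. For $1\le k\le N$ set

$$\theta_k=\frac{(2k-1)\pi}{2N},\qquad V(\theta)=\sum_{j=1}^Na^je^{\mathrm ij\theta},\qquad G_k=\frac{\|V(\theta_k)\|}{\sin(\theta_k/2)} .$$

Since $\sum_k\cos h\theta_k=0$ for $0<h<2N$, expanding the Dirichlet kernel gives

$$\frac1N\sum_{k=1}^N\frac{\sin((l+\frac12)\theta_k)}{\sin(\theta_k/2)}=\operatorname{sgn}(l+\tfrac12),\qquad |l|\le N .$$

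Now $T_i=\frac12\sum_j\operatorname{sgn}(i-j-\frac12)\,a^j_i$, and $|\sum_ja_i^j\sin((i-j-\frac12)\theta)|\le|V_i(\theta)|$. Hence

$$\|T\|\le\frac1{2N}\sum_kG_k.\tag{3.2}$$

For $1\le h\le N$, the polynomial $V(\theta)\sum_{l=0}^{h-1}e^{\mathrm il\theta}$ has the real coefficients $R(z^j)-R(z^{j-h})$, $1\le j<2N$. Parseval's identity on the $2N$ equally spaced points $\pm\theta_k$ gives

$$\frac1N\sum_kG_k^2\sin^2\frac{h\theta_k}2=\sum_j\|R(z^j)-R(z^{j-h})\|^2\le h\,\varepsilon^2\|d\|^2 .$$

With $W_k=\sum_{h=1}^Nh^{-2}\sin^2(h\theta_k/2)$, it follows that

$$\frac1N\sum_kW_kG_k^2\le(1+\ln N)\,\varepsilon^2\|d\|^2.\tag{3.3}$$

If continued to infinity, the series for $W_k$ has sum $\theta_k(2\pi-\theta_k)/8$, and the added tail is at most $1/N$. Thus

$$W_k\ge\frac{\pi\theta_k}4\Big(1-\frac{\theta_k}{2\pi}-\frac8{\pi^2(2k-1)}\Big).$$

The last factor is at least $1/20$, so

$$\frac1N\sum_k\frac1{W_k}\le\sum_k\frac{8\,(1+O(k/N+1/k))}{\pi^2(2k-1)}=\frac4{\pi^2}\ln N+O(1).$$

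The claim follows from this, (3.2), (3.3) and the Cauchy–Schwarz inequality.

Now let $P$ be the Euclidean projection onto $\Omega$, and put $R(x)=F(Px)-APx$. Then $R(0)=0$, and $R$ has Lipschitz constant $\varepsilon$. By (3.1), $\varepsilon<\lambda/4\le1/4$. Consider (2.1) with numerator $(Az+R(z))_i$ and denominator $f_{ii}(Pz)\in[1-\varepsilon,1+\varepsilon]$. It suffices to show that this iteration converges and never leaves $\Omega$.

Take one sweep starting from $x$, and number the indices in the order visited. Write $A=I+L+L^T$ and $S=(L-L^T)/2$, so that $\|S\|\le\nu$. Let $z=x+d$ be the point reached after $k$ replacements, and let $\xi=x+d/2$. For $i\le k$ we have

$$\omega^{-1}f_{ii}(Pz^{i-1})\,d_i+(Ax+Ld)_i+R_i(z^{i-1})=0 .$$

Here $Ax+Ld=A\xi-d/2+Sd$. Also $\frac12(R(x)+R(z))$ is within $\varepsilon\|d\|/2$ of $R(\xi)$. By the claim, therefore,

$$\big(cd+Sd+A\xi+R(\xi)+w\big)_i=0\quad(i\le k),\qquad\|w\|\le\varepsilon(\tau+c+1)\|d\|.\tag{3.4}$$

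Since $d_i=0$ for $i>k$, multiplication by $d^T$ gives

$$\tfrac12\big(\|z\|_A^2-\|x\|_A^2\big)\le-\big(c-\varepsilon(\tau+c+1)\big)\|d\|^2+\varepsilon\|\xi\|\|d\| .\tag{3.5}$$

We have $\|\xi\|\|d\|\le(\|z\|_A^2+\|x\|_A^2)/(2\lambda)$. Thus (3.5) implies $\|z\|_A\le\|x\|_A/(1-\varepsilon/\lambda)$ at every point of the sweep.

For the full sweep, (3.4) gives

$$\tfrac\lambda2\|\xi\|\le\|A\xi+R(\xi)\|\le(2c+\nu)\|d\|,$$

that is, $\|\xi\|\le M\|d\|$. By (3.1) and (3.5), each sweep lowers $\|x\|_A^2$ by at least a fixed positive multiple of $\|d\|^2$. Hence all intermediate points lie in $\Omega$, and $d\to0$. As $\|x\|\le(M+\frac12)\|d\|$, the iterates tend to $0$. ∎

## 4. A System on Which Every Schedule Fails.

**THEOREM 2.** (Nonconvergence for all schedules). *Fix $\omega\in(0,2)$. There is a constant $C=C(\omega)$ such that, for all sufficiently large $N$, some $F\in C^\infty(E^N,E^N)$ has the following properties.*

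(a) *$F(x)=x$ for $\|x\|\le1$.*

(b) *For every $x\in E^N$,*
$$\|J(x)-I\|\le\frac{\pi c}{\ln N}+\frac{C\ln\ln N}{\ln^2N}.$$

(c) *For every schedule there is a starting point whose NLSOR iterates satisfy $1<\|x^n\|\le1+C/\ln^2N$ for all $n\ge0$.*

*Proof.* For each schedule we construct a model orbit and prescribe the values of $F(x)-x$ along it. Small tags in the coordinates keep apart any two points at which conflicting values are prescribed, so that one map can serve all schedules. We then make the denominators in (2.1) oscillate, and show that a true orbit stays close to each model orbit.

Implied constants depend only on $\omega$, and $N$ is large. Put

$$\rho=(\ln N)^{-2},\quad m=\lfloor\rho N\rfloor,\quad\beta=\rho^2\sqrt m,\quad\eta=\rho^4,\quad b=\rho^{12}m .$$

Call the indices $i\le m$ *heavy* and the others *light*. Let $a_i=1$ for heavy $i$ and $a_i=\eta$ for light $i$. Given a schedule, let $s^n_i$ be the number of heavy indices visited before $i$ in sweep $n$, and let $u_n$ be the last index visited in that sweep.

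*Step 1. Pulses.* We shall separate consecutive sweeps by a large jump in coordinate $u_n$. Let $\chi$ equal $1$ on $[0,\frac14]$, equal $0$ on $[\frac12,1]$, and be linear in between. Start with $y^0=p^0=0$. For $n\ge1$ let $p^n=\pm\beta e_{u_n}$, with the sign of $y^{n-1}_{u_n}$ (plus if this is zero), and put

$$k^n(s)=\chi(s/m)\,p^{n-1}+\chi(1-s/m)\,p^n,\qquad s=0,\dots,m.$$

Obtain $y_i^n$ by rounding $(1-\omega)y_i^{n-1}-\omega k^n_i(s_i^n)$ toward zero to a multiple of $4$. Thus

$$y^n_i=(1-\omega)y_i^{n-1}-\omega\big(k_i^n(s_i^n)+g_i^n\big),\qquad|g_i^n|\le4/\omega,\tag{4.1}$$

where $g_i^n=0$ unless $y_i^{n-1}\ne0$ or $i\in\{u_{n-1},u_n\}$.

Since $|1-\omega|<1$, we have $y^n_i=O(\beta)$. A coordinate which receives no pulse decays geometrically, and it is exactly zero after $O(\ln N)$ sweeps. Hence $y^n$ and $g^n$ have $O(\ln N)$ nonzero entries.

Write $u=u_n$, $Y=y_u^{n-1}$ and $p=p^n_u$, so that $|Y+p|\ge\beta$. Since $s^n_u\ge m-1$, (4.1) gives

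$$\begin{aligned}y^n_u-Y&=-\omega(Y+p)+O(1),\\ y_u^{n+1}-Y&=-\omega(2-\omega)(Y+p)+O(1)\qquad\text{if }s_u^{n+1}\le m/4 .\end{aligned}\tag{4.2}$$

*Step 2. The prescribed values.* We use the logarithmic profile familiar from the Hilbert matrix examples for triangular truncation. For integers $j$ let

$$\varphi(j)=\frac1{\ln b}\int_{j-1/2}^{j+1/2}\min\{\ln b,\ \ln^+(b/|t|)\}\,dt .$$

Then $0\le\varphi\le1$, $\varphi(0)=1$, and $\varphi(j)=0$ for $|j|\ge b+1$. The integrand is a function of $\ln|t|$ with Lipschitz constant $1$. Hence, for integers $\Delta\ge0$, Jensen's inequality gives

$$\sum_j\big(\varphi(j+\Delta)-\varphi(j)\big)^2\le\frac1{\ln^2b}\int_{-\infty}^\infty\ln^2\Big|\frac{t+\Delta}t\Big|\,dt=\frac{\pi^2\Delta}{\ln^2b}.\tag{4.3}$$

The equality holds because $\pi^{-1}\ln|(t+\Delta)/t|$ is the Hilbert transform of the indicator of $[-\Delta,0]$, and that transform is an isometry of $L^2$.

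For $s=0,\dots,m$ define

$$h^n(s)=g^n+2c(-1)^{n-1}\sum_{i\le m}\varphi(s-s_i^n)\,e_i,$$

$$v^n(s)=k^n(s)+h^n(s)+2c(-1)^{n-1}\eta\sum_{i>m}e_i .$$

Since $\sqrt b=\rho^6\sqrt m$ and $\eta\sqrt N=O(\rho\beta)$, we have

$$\|h^n(s)\|=O(\rho^6\sqrt m),\qquad\|v^n(s)-k^n(s)\|=O(\rho\beta),\qquad\|v^n(s)\|=O(\beta).\tag{4.4}$$

Let $\bar w^n=(-1)^na+y^n$. From (4.1), $\varphi(0)=1$ and $\omega(1+2c)=2$ we obtain

$$\bar w_i^n-\bar w_i^{n-1}=-\omega\big(\bar w_i^{n-1}+v_i^n(s_i^n)\big),\qquad|\bar w_i^n-\bar w_i^{n-1}|\ge2a_i .\tag{4.5}$$

The inequality holds because the difference lies in $\pm2a_i+4\mathbb Z$.

*Step 3. Tags.* Let $K_n=(u_n,y^{n-1}_{u_n})$. This pair determines $p^n$. For $n\ge0$ form the two *messages*

$$P_n=(K_{n-1},K_n,K_{n+1}),\qquad Q_n=(h^n,h^{n+1}),$$

in which entries with index at most $0$ are left blank.

As the schedule and $n$ vary, $P_n$ takes $N^{O(1)}\le2^m$ values. The vector $g^n$ is determined by $y^{n-1}$, $p^{n-1}$, $p^n$ and the numbers $s^n_i$ for $i=u_{n-1},u_n$. It therefore takes $N^{O(\ln N)}$ values. The function $h^n$ is determined by $g^n$, the parity of $n$ and the order of the heavy indices. So the number of values of $Q_n$ is at most

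$$(m!)^2N^{O(\ln N)}=\exp O(N/\ln N)\le2^{N-m}.$$

Apply Lemma 1 with $q=256$ and $\theta=\frac14$. Assign, once for all schedules, a word indexed by the heavy indices to each possible message $P$, and a word indexed by the light indices to each possible message $Q$. The letters are $0,\dots,255$, and the words of distinct messages of the same kind agree in fewer than a quarter of their places.

Let $l^n_i$ be the letter at $i$ in the word of $P_n$ or of $Q_n$, according as $i$ is heavy or light. Define the *tags* and the *model orbit* by

$$t_i^n=256\,(n\bmod4)+l^n_i,\qquad w_i^n=\bar w_i^n+\rho\,a_it_i^n .$$

Let primes refer to a second schedule, possibly the same one. Since all entries of $y$ and $y'$ lie in $4\mathbb Z$,

$$|w^n_i-w_i'^{\,n'}|\ge\begin{cases}\rho a_i&\text{if }t_i^n\ne t_i'^{\,n'},\\(2-O(\rho))\,a_i&\text{if }n-n'\text{ is odd.}\end{cases}\tag{4.6}$$

A *state* of sweep $n$ is the vector $z$ present just before one of the $N$ visits of that sweep. Its visited coordinates equal $w_i^n$ and carry the tags $t_i^n$. Its other coordinates equal $w_i^{n-1}$ and carry the tags $t_i^{n-1}$. In particular, $u_n$ is unvisited in every state of sweep $n$. If $s$ heavy indices have been visited, we attach to $z$ the value $v=v^n(s)$.

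**Claim.** *Any two states $z,z'$, belonging to any schedules and sweeps, have values satisfying*

$$\|v-v'\|\le\Big(\frac{\pi c}{\ln b}+O(\rho)\Big)\|z-z'\| .$$

*Proof of Claim.* Let the states belong to sweeps $n,n'$, with $s,s'$ heavy indices visited. If their tags differ at $m/4$ or more heavy indices, then $\|z-z'\|\ge\rho\sqrt m/2$ by (4.6), while $\|v-v'\|=O(\rho^2\sqrt m)$ by (4.4).

We may therefore assume that the tags agree at more than $3m/4$ heavy indices. This excludes $n'\equiv n+2\pmod 4$. By symmetry two cases remain.

*Case 1: $n'\equiv n+1\pmod4$.* The tags can agree at a heavy index only if it is visited in $z$, unvisited in $z'$, and the words of $P_n$ and $P'_{n'-1}$ agree there. Hence

$$s>3m/4,\qquad s'<m/4,\qquad P_n=P'_{n'-1}.$$

In particular $K_n=K'_{n'-1}=(u,Y)$, say, and $k^n(s)=p^n=k'^{\,n'}(s')$. By (4.4), $\|v-v'\|=O(\rho\beta)$.

Since $u$ is unvisited in $z$, we have $z_u=Y+O(1)$. Up to $O(1)$, the coordinate $z'_u$ is either $y'^{\,n'-1}_u$ or $y'^{\,n'}_u$. The latter occurs only if $u$ is visited in $z'$, in which case $s'^{\,n'}_u\le s'<m/4$. In both cases (4.2), applied to the second schedule, shows that $|z_u-z_u'|$ is at least a positive constant times $\beta$. So $\|v-v'\|=O(\rho)\|z-z'\|$.

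*Case 2: $n'\equiv n\pmod 4$.* The tags can agree at a heavy index only if the words of $P_n,P'_{n'}$ agree there, or those of $P_{n-1},P'_{n'-1}$ do. If both pairs of messages were distinct, there would be fewer than $m/2$ such indices. So one pair coincides, and either pair yields $k^n=k'^{\,n'}$.

Put $\Delta=|s-s'|$. At least $\Delta$ heavy indices are visited in exactly one of the two states. Therefore

$$\|z-z'\|\ge(2-O(\rho))\sqrt\Delta,\qquad\|k^n(s)-k^n(s')\|\le8\beta\Delta/m\le8\rho^2\sqrt\Delta .\tag{4.7}$$

The last terms in the definitions of $v$ and $v'$ cancel. It remains to estimate $h^n(s)-h'^{\,n'}(s')$.

Suppose that the functions $h^n$ and $h'^{\,n'}$ differ. Then $Q_n\ne Q'_{n'}$ and $Q_{n-1}\ne Q'_{n'-1}$, so the tags differ at more than $(N-m)/2\ge m$ light indices. Hence $\|z-z'\|\ge\rho^5\sqrt m$, whereas $\|h^n(s)-h'^{\,n'}(s')\|=O(\rho^6\sqrt m)$.

Suppose instead that the functions are equal. The numbers $s_i^n$, $i\le m$, are distinct integers, so (4.3) gives

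$$\|h^n(s)-h^n(s')\|\le2\pi c\sqrt\Delta/\ln b .$$

Together with (4.7), these estimates prove the claim.

*Step 4. The map.* Let $Z$ be the set of all states of all schedules. Each coordinate takes finitely many values, so $Z$ is finite. By the claim, $v$ is a well-defined function on $Z$.

Every heavy coordinate of a state has modulus at least $1-O(\rho)$. Also $\|a\|=(1+O(\rho))\sqrt m$ and $\|y^n\|=O(\beta\sqrt{\ln N})=O(\rho\sqrt m)$. Hence

$$\|z\|=(1+O(\rho))\sqrt m\qquad(z\in Z).\tag{4.8}$$

Put $r=\min_Z\|z\|-2\rho\sqrt m$. Consider the function equal to $0$ on the ball $\|x\|\le r+\rho\sqrt m$ and to $v(z)$ on the ball of radius $2\delta$ about each $z\in Z$. If $\delta<\rho\sqrt m/4$ is small enough, this function has Lipschitz constant at most $\pi c/\ln b+O(\rho)$, by the claim, (4.4) and the finiteness of $Z$.

Extend it by Kirszbraun's theorem, and convolve with a smooth probability density supported in the ball of radius $\delta$. We obtain a smooth map $R$ with the same Lipschitz bound. It vanishes for $\|x\|\le r$ and equals $v(z)$ within distance $\delta$ of each $z\in Z$.

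Let $q_i^n=w_i^{n-1}+v_i^n(s_i^n)$. Adding the tags changes each side of the equation in (4.5) by $O(\rho a_i)$. Consequently there is a positive $\alpha=O(\rho)$, the same for all schedules, such that

$$w_i^n=w_i^{n-1}-\frac{\omega q_i^n}{1+\zeta_i^n},\qquad|\zeta_i^n|\le\frac\alpha2,\qquad|\omega q_i^n|\ge\eta .\tag{4.9}$$

Choose a smooth $\psi:E^N\to[0,1]$ which vanishes for $\|x\|\le r$ and equals $1$ for $\|x\|\ge r+\rho\sqrt m$. For small $\mu>0$ put

$$f_i(x)=x_i+R_i(x)+\alpha\mu\,\psi(x)\sin(x_i/\mu).$$

The last terms have Jacobian of norm at most $2\alpha$ when $\mu$ is small. Thus $\|J-I\|\le\pi c/\ln b+O(\rho)$. Since $\ln b=\ln N-O(\ln\ln N)$, this gives (b).

*Step 5. True orbits.* We use the interval covering argument known from the symbolic dynamics of Newton's method [14]. Fix a schedule, and let

$$I^n_i=[w_i^n-\pi\mu,\ w_i^n+\pi\mu],\qquad\Phi_i^n(t)=t-\omega\,\frac{t+v_i^n(s_i^n)+\alpha\mu\sin(t/\mu)}{1+\alpha\cos(t/\mu)} .$$

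The interval $I_i^{n-1}$ contains points $t_\pm$ at which $\cos(t_\pm/\mu)=\pm1$. By (4.9),

$$\Phi_i^n(t_\pm)-w_i^n=\omega q_i^n\Big(\frac1{1+\zeta_i^n}-\frac1{1\pm\alpha}\Big)+O(\mu).$$

The two main terms have opposite signs and modulus at least $\eta\alpha/4$. We can therefore fix $\mu$, independently of the schedule, so that $\pi\mu\sqrt N<\delta$ and

$$\Phi_i^n(I_i^{n-1})\supset I_i^n\qquad\text{for all }i,n .$$

For each $i$, the points of $I_i^0$ whose first $n$ successive images lie in $I_i^1,\dots,I_i^n$ form a decreasing sequence of nonempty compact sets. Take $x_i^0$ in their intersection, and put $x_i^n=\Phi_i^n(x_i^{n-1})\in I_i^n$.

Each intermediate vector formed from these numbers lies within $\delta$ of the corresponding state. There $R$ is locally constant and $\psi=1$, so the replacement (2.1) at index $i$ in sweep $n$ is exactly $\Phi_i^n$. Hence $(x^n)$ is the NLSOR orbit of $x^0$. By (4.8), $r<\|x^n\|\le(1+O(\rho))r$.

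Finally, replace $F(x)$ by $F(rx)/r$. This preserves (b) and gives (a) and (c). ∎

Let $r(F,\Sigma)$ be the supremum of those $r$ for which NLSOR with schedule $\Sigma$ is defined and converges to $0$ whenever $\|x^0\|_A<r$, where $A=J(0)$.

**COROLLARY.** *Fix $\omega\in(0,2)$, $\gamma>0$ and $\kappa\ge1$. Let $\mathcal F_N$ consist of the $C^1$ maps of $E^N$ with $F(0)=0$ such that $A=J(0)$ is symmetric and positive definite, has unit diagonal and condition number at most $\kappa$, and satisfies $\|J(x)-A\|\le\gamma\|x\|_A$ for all $x$. Then, as $N\to\infty$,*

$$\inf_{F\in\mathcal F_N}\ \sup_\Sigma\ r(F,\Sigma)=(1+o(1))\,\frac{\pi(2-\omega)}{2\omega\,\gamma\ln N}.$$

*The formula remains true if the supremum is restricted to fixed orderings. For $\kappa=1$ it also remains true if the supremum is replaced by an infimum.*

*Proof.* By the reordering theorem some fixed ordering has $\nu\le C_*\|A\|$. Since $\lambda\ge1/\kappa$, the number $M$ in Theorem 1 is then bounded independently of $N$. If $\kappa=1$, then $A=I$, and $\nu=0$ for every schedule. Theorem 1 with $\varepsilon=\gamma r$ gives all the lower bounds.

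For the upper bounds, take $F$ from Theorem 2, let $\varepsilon$ be the bound in (b), and put $t=\varepsilon/\gamma$. By (a) and (b), the map $tF(x/t)$ belongs to $\mathcal F_N$. By (c), its radius is at most $(1+o(1))t$ for every schedule. ∎

**REMARK.** No linear example can do this. Let $F(x)=(I+B)x$ with $\|B\|\le\varepsilon$, and let $B_s$ and $B_a$ be the symmetric and skew parts of $B$. Apply the reordering theorem to the Hermitian matrix $B_s+\mathrm iB_a$, and take real and imaginary parts. In the resulting ordering the triangular parts of $B$ have norm $O(\varepsilon)$, so the SOR matrix is $(1-\omega)I+O(\varepsilon)$. It is a contraction for all $\varepsilon$ below a bound depending only on $\omega$.

## 5. Lipschitz Jacobians and Fixed Orderings.

Theorem 2 places no bound on the second derivatives of $F$, in keeping with the $C^1$ hypothesis of [2]. For fixed orderings the logarithm persists under such a bound. The counting argument below is that of Nešetřil and Rödl [8].

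**THEOREM 3.** (Cycles for all fixed orderings). *There are absolute constants $C$ and $N_0$ with the following property. For $N\ge N_0$, $0<\omega<2$ and $\gamma>0$, there is a $C^1$ map $F$, equal to the identity near $0$, such that*

$$\|J(x)-I\|\le Cc/\ln N,\qquad\|J(x)-J(y)\|\le\gamma\|x-y\|\qquad(x,y\in E^N),$$

*and such that for every fixed ordering NLSOR has an orbit $x^n=(-1)^nx^0$ with $0<\|x^0\|\le Cc/(\gamma\ln N)$.*

*Proof.* Implied constants in this proof are absolute. Put $k=\lfloor(N/16)^{1/3}\rfloor$ and $q=16k^2$, and regard $\{1,\dots,k\}\times\{1,\dots,q\}$ as a subset of the indices. Apply Lemma 1 with $\theta=\frac12$. The graphs of the words form a family of at least $(2k)^k$ sets $S$ of size $k$, any two of which share fewer than $k/2$ indices.

Enumerate each $S$ independently and uniformly at random. The probability that a given ordering agrees with none of these enumerations is at most

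$$\exp\big(-(2k)^k/k!\big)\le\exp(-2^k)<1/N!$$

for large $N$. We may therefore fix the enumerations so that every ordering agrees with at least one of them.

Let $B$ be the skew-symmetric $k\times k$ matrix with $B_{jl}=1/\sin(\pi(l-j)/k)$ for $j\ne l$. The cosecant form of Hilbert's inequality [7], applied to $k$ equally spaced points, gives $\|B\|\le k$. For each $j$,

$$\sum_{l>j}B_{jl}-\sum_{l<j}B_{jl}=\Gamma,\qquad\Gamma=\sum_{h=1}^{k-1}\frac1{\sin(\pi h/k)}\ge\frac k\pi\ln k.\tag{5.1}$$

Let $B_S$ be the $N\times N$ matrix equal to $(2c/\Gamma)B$ on $S\times S$, in the enumeration of $S$, and zero elsewhere. Then $\|B_S\|=O(c/\ln N)$.

Let $X_S$ be the cube of vectors supported on $S$ with entries of modulus at most $k^{-1/2}$. Put $D_S(x)=\operatorname{dist}(x,X_S)^2$. The gradient of $D_S$ has Lipschitz constant $2$. Fix a smooth function $\psi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$, and define

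$$F(x)=x+\sum_S\psi\big(100D_S(x)\big)\,\psi\big(5-5\|x\|^2\big)\,B_Sx .$$

The term belonging to $S$ is supported in the closed set where $D_S\le1/100$ and $\|x\|^2\ge4/5$. These sets are disjoint. Indeed, for a point in two of them, comparison of coordinates gives

$$\operatorname{dist}(x,X_S\cap X_{S'})^2\le D_S(x)+D_{S'}(x)\le1/50,$$

whence $\|x\|^2\le(2^{-1/2}+50^{-1/2})^2<4/5$.

On each support $\|x\|\le1.1$. So the Jacobian of each term has norm and Lipschitz constant $O(c/\ln N)$. By disjointness the same is true of the sum.

Given an ordering, choose $S$ whose enumeration agrees with it, and let $x^0=k^{-1/2}\sum_{i\in S}e_i$. Within distance $1/20$ of any vertex of $X_S$ we have $F(x)=x+B_Sx$ and $f_{ii}=1$. At a vertex, (2.1) therefore leaves the coordinates outside $S$ equal to zero.

Suppose that the first $j-1$ coordinates in $S$ have changed sign. By (5.1), the $j$th is replaced by

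$$k^{-1/2}\big(1-\omega(1+2c)\big)=-k^{-1/2}.$$

Hence $x^1=-x^0$. Since $F$ is odd, $x^2=x^0$.

Finally, pass to $tF(x/t)$ with $t=Cc/(\gamma\ln N)$. If $C$ is large enough, its Jacobian has Lipschitz constant at most $\gamma$. ∎

By Theorem 1, the order $1/(\gamma\ln N)$ in Theorem 3 is best possible for each fixed $\omega$.

## 6. Related Methods.

At the end of [2], methods are mentioned in which only the numerator is displaced successively. Our results cover the basic method of this kind.

**THEOREM 4.** *Theorems 1, 2 and 3 and the corollary remain true if the denominator in sweep $n$ of (2.1) is replaced by $f_{ii}(x^{n-1})$.*

*Proof.* The proof of Theorem 1 uses only that the denominators lie in $[1-\varepsilon,1+\varepsilon]$. Near every state in Theorem 2 we have $f_{ii}(x)=1+\alpha\cos(x_i/\mu)$. Coordinate $i$ does not change between the start of a sweep and its own visit, so the two denominators coincide along the orbits constructed. Along the orbits of Theorem 3 both denominators equal $1$. ∎

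The situation changes if the numerator is also displaced simultaneously. Let $\|J-I\|\le\varepsilon$ on a ball about $0$, and let $D(x)$ be the diagonal of $J(x)$. In that ball,

$$\|x-D(x)^{-1}F(x)\|\le\frac{2\varepsilon}{1-\varepsilon}\,\|x\| .$$

Thus the method of simultaneous displacements converges throughout the ball when $\varepsilon<1/3$. For fixed $\omega$ and large $N$, it converges from every point of $E^N$ on the systems of Theorems 2 and 3.

**REMARK.** The starting points in Theorems 2 and 3 depend on the schedule. Theorem 2 applies to every realization of a random schedule, but it does not exclude almost sure convergence from a point fixed before the schedule is drawn. Nor does it treat rules that choose the ordering from the current iterate. For Lipschitz Jacobians we have not determined the sharp constant, or the effect of nonconstant schedules.
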